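# Tight Bounds on the Number of Frequent Closed Attribute Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arimura and Uno showed how to enumerate the frequent closed patterns of *attribute trees*, the labeled trees in which siblings have distinct labels, in polynomial time per pattern. We ask how many such patterns a database can have, with frequency counted by root occurrences as in their work. For databases with $n$ nodes, we determine the maximum within an absolute constant factor for every frequency threshold $\sigma$. It is $\Theta(2^{n/4})$ for $\sigma\le n/8$. It is $\Theta(\phi^{\,n/2-\sigma}+n)$ for $(\sqrt5-1)n/8\le\sigma\le n/2$, where $\phi$ is the golden ratio. For $\sigma=1$, every database within a constant factor of the maximum is a full comb, up to a bounded number of nodes. For height at most $h$, where $2\le h=o(n)$ and the alphabet is unrestricted, the maximum number of closed trees is $2^{(1+o(1))\kappa}$ with $\kappa=\sqrt{n\lfloor h^2/4\rfloor/(h-1)}$. For large $h$, this exponent is about half of the one given by the general edge-count bound for maximal bicliques.

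**Keywords:** frequent closed pattern mining, attribute tree, output size, extremal combinatorics, container method.

## 1 Introduction

A *closed pattern* is a pattern that cannot be enlarged without losing an occurrence. Closed patterns serve as a compact summary of all frequent patterns, and miners for them are judged by their time per output. The size of the summary and the total running time therefore depend on the same quantity, the number of closed patterns.

Arimura and Uno [2] extended efficient closed itemset mining to *attribute trees*. They noted that the output can be exponentially large, because attribute trees encode transaction databases. That encoding gives only about $2^{\sqrt n}$ closed patterns from $n$ nodes. However, occurrences in a tree can be nested, so one node can serve many occurrences at once. How many more closed patterns does nesting create?

In this paper, we answer this question with three results.

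- **Every threshold (Theorem 1).** Let $\Phi(n,\sigma)$ be the number of sequences of 1s and 2s with at most $n/4$ terms and sum at most $n/2-\sigma$. For all $1\le\sigma\le n$, the maximum number of closed trees with at least $\sigma$ occurrences is $\Theta(\Phi(n,\sigma)+n-\sigma+1)$, with absolute constants. Thus the worst case stays at $\Theta(2^{n/4})$ up to $\sigma=n/8$, and it becomes polynomial only when $\sigma\ge n/2-O(\log n)$.
- **Extremal databases (Theorem 3).** A database with $\Omega(2^{n/4})$ closed trees is, apart from $O(1)$ nodes, a path of equally labeled nodes. All but $O(1)$ of these carry a leaf with a second label.
- **Bounded height (Theorem 4).** For height at most $h$, with $2\le h=o(n)$ and an unrestricted alphabet, the maximum number of closed trees is $2^{(1+o(1))\kappa}$, where $\kappa=\sqrt{n\lfloor h^2/4\rfloor/(h-1)}$. We also find the exponent for thresholds of order $\kappa$.

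It follows that the algorithm CloAtt of [2] always finishes in $2^{n/4}n^{O(1)}=O(1.19^n)$ time. No algorithm that lists the closed trees can improve this by more than a polynomial factor.

**Related Works:** The model for our question is the theorem of Moon and Moser [8] on the number of maximal cliques.

The closest earlier upper bounds concern closed itemsets, or equivalently maximal bicliques. Schütt [11] proved that a bipartite graph with $m$ edges has $O(2^{\sqrt m})$ maximal bicliques. Eppstein [5] gave a bound in terms of sparsity, and Chen *et al.* [3] recently used it to enumerate them in $2^{\sqrt m}m^{O(1)}$ time. Closed trees with a given root label correspond to maximal bicliques between nodes and the label sequences below them. This graph has at most $\min\{n(h-1),n^2/2\}$ edges. The edge-count bound therefore gives the exponents $\sqrt{n(h-1)}$ and $n/\sqrt2$. We replace them by the correct values $\kappa$ and $n/4$. The first is an improvement for every $h\ge3$.

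For trees, Czabarka *et al.* [4] showed that the maximum number of nonisomorphic subtrees of an unlabeled tree is $\Theta(5^{n/4})$. Their count involves neither closedness nor frequency. Komoto *et al.* [7] studied the complexity of closed tree mining at bounded height for ordered and unordered trees. We know of no earlier tight bound on the number of closed attribute trees.

Our construction in Section 4.1 is a tree version of the string $\mathtt A^k\mathtt T\mathtt A^k$, which has exponentially many maximal motifs with wild cards [9]. Section 5 adapts the container algorithm of Kleitman and Winston [6,10].

**Organization of This Paper:** Section 2 fixes notation. Section 3 develops the counting tool used in all upper bounds. Section 4 treats unrestricted height, and Section 5 treats bounded height. Section 6 lists what remains open.

## 2 Preliminaries

In this section, we recall the setting of [2] and state the problem.

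We write $\log$ for the binary logarithm and $H$ for the binary entropy function. Put $H^*(p)=H(\min\{p,1/2\})$ for $p\ge0$, and $H^*(p)=0$ for $p<0$. For integers $k\ge1$ and $j\ge0$, we use the standard estimate

$$\frac{2^{kH^*(j/k)}}{k+1}\le\sum_{i=0}^{j}\binom ki\le 2^{kH^*(j/k)}. \tag{1}$$

### 2.1 Attribute Trees and Databases

**Definition 1.** An *attribute tree* (*tree*, for short) is a nonempty rooted tree with labeled nodes in which no two siblings have the same label. A *database* $\mathcal D$ is a forest of attribute trees.

Labels come from a countably infinite alphabet, and isomorphic patterns are identified. An *$a$-node* is a node labeled $a$. Roots have depth one, and the *height* is the maximum depth.

For a node $v$ and a word $u$ of labels, $v\cdot u$ denotes the node reached from $v$ by following children with the successive labels of $u$, if this node exists. We extend the notation to sets of nodes and sets of words. Let $W(v)$ be the set of nonempty words $u$ for which $v\cdot u$ exists. A tree $T$ is determined by its root label and its *word set* $W(T)=W(\text{root of }T)$.

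A node has at most one ancestor at each distance. Hence

$$v\cdot u=v'\cdot u'\ \text{ and }\ |u|=|u'|\quad\Longrightarrow\quad v=v'\ \text{ and }\ u=u'. \tag{2}$$

### 2.2 Occurrences and Closed Trees

A tree $T$ *occurs at* a node $v$ of $\mathcal D$ if $v$ has the root label of $T$ and $W(T)\subseteq W(v)$. The set of these nodes is $Occ(T)$. Given an integer $\sigma\ge1$, we call $T$ *frequent* if $|Occ(T)|\ge\sigma$.

**Definition 2.** A tree that occurs in $\mathcal D$ is *closed* if no tree properly containing it has the same occurrence set.

**Lemma 1 (Arimura and Uno [2, Lemma 9, Theorems 2 and 3]).** *If $T$ occurs in $\mathcal D$, then exactly one closed tree has the occurrence set $Occ(T)$. It has the root label of $T$ and the word set $\bigcap_{v\in Occ(T)}W(v)$.*

So counting frequent closed trees is the same as counting distinct occurrence sets of size at least $\sigma$. We do not count the empty pattern.

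**EXTREMAL PROBLEM FOR CLOSED ATTRIBUTE TREES**

Determine the maximum number $F(n,\sigma)$ of frequent closed trees in a database with at most $n$ nodes. Determine the same maximum $F(n,\sigma,h)$ when the height is at most $h$.

## 3 Counting Closed Trees by Containers

In this section, we bound the number of closed trees that can be described by a given set of nodes and a given set of words. The threshold $\sigma$ is fixed throughout.

### 3.1 Containers

**Definition 3.** A *container* is a pair $(A,B)$, where $A$ is a set of nodes of $\mathcal D$ and $B$ is a finite set of words. It *captures* a tree $T$ if, for some $U\subseteq B$,
$$Occ(T)=\{v\in A : U\subseteq W(v)\}.$$

For integers $q,k\ge0$, let
$$\beta(q,k)=\sum_{j=0}^{q-\sigma}\binom{\min\{q,k\}}{j}.$$
This is zero for $q<\sigma$, and it is nondecreasing in $q$ and $k$. The next proof uses the standard minimal generator argument of formal concept analysis (see, e.g., [1]).

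**Lemma 2.** *A container $(A,B)$ captures at most $\beta(|A|,|B|)$ frequent closed trees.*

*Proof:* Such a tree $T$ is determined by $A\setminus Occ(T)$, a subset of $A$ with at most $|A|-\sigma$ elements.

It is also determined by an inclusion-minimal set $U\subseteq B$ as in Definition 3. By minimality, each word of $U$ excludes a node of $A$ that no other word of $U$ excludes. Hence $|U|\le|A|-\sigma$. Taking the better of the two counts gives the bound. □

### 3.2 Growth of the Container Bound

For real $N$, define
$$\Gamma(N)=\sum_{\substack{q,k\ge0\\ q+k=\lfloor N/2\rfloor}}\beta(q,k).$$
This function is nondecreasing, and it vanishes for $N<0$. Recall that $\Phi(n,\sigma)$ counts the sequences of 1s and 2s with at most $n/4$ terms and sum at most $n/2-\sigma$. The empty sequence is allowed.

**Lemma 3.** *The following properties hold:*

1. *$\Gamma(N-s)\le 2^{1-s/4}\,\Gamma(N)$ for all real $N$ and $s\ge0$.*
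2. *$\Gamma(n)\le3\Phi(n,\sigma)$ for every integer $n\ge0$.*

*Proof:* Pascal's rule gives
$$\beta(q+1,k+1)\ge2\beta(q,k). \tag{3}$$
Thus $\Gamma(N+4)\ge2\Gamma(N)$, and Part 1 follows by monotonicity.

For Part 2, put $w=\lfloor n/2\rfloor$ and $K=\lfloor n/4\rfloor$. A sequence with $k$ terms, $j$ of which are 2s, has sum $k+j$. So for $k\le K$, the term $\beta(w-k,k)$ counts the sequences with $k$ terms and sum at most $w-\sigma$. These terms add up to $\Phi(n,\sigma)$.

Every other term has $q<k$. It therefore equals $\beta(q,q)$, with $q\le K$. By (3), these terms add up to at most $2\beta(K,K)\le2\beta(w-K,K)\le2\Phi(n,\sigma)$. □

## 4 Databases of Unrestricted Height

In this section, we determine $F(n,\sigma)$ within a constant factor.

### 4.1 A Comb with a Missing Tooth

**Definition 4.** Let $a\ne b$ be labels. An *$(a,b)$-comb* consists of a downward path of at least two $a$-nodes, called the *spine*, and at least one $b$-labeled leaf attached to the spine. These leaves are its *teeth*.

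**Lemma 4.** *For $1\le\sigma\le n$, we have $F(n,\sigma)\ge\max\{\Phi(n,\sigma)-1,\ n-\sigma+1\}$.*

*Proof:* In a path of $n$ equally labeled nodes, the paths with $1,\dots,n-\sigma+1$ nodes are frequent and have distinct occurrence sets. This gives the second bound.

For the first, let $m=\lfloor(n-1)/4\rfloor$. Take a path of $a$-nodes $v_0,\dots,v_{2m}$, and give every node except $v_m$ a $b$-child. This database has $4m+1\le n$ nodes.

For $1\le k\le m+1$ and $Y\subseteq\{0,\dots,k-1\}$, let $T_{k,Y}$ be a path of $k$ $a$-nodes, numbered from zero, with $b$-children at the positions in $Y$. Then
$$Occ(T_{k,Y})=\{v_i : 0\le i\le2m+1-k,\ \ m-i\notin Y\}.$$
This set has $2m+2-k-|Y|$ elements. Exactly $m+1-k$ of them lie strictly below $v_m$, so the set determines $k$, and then $Y$.

View $(k,Y)$ as a sequence of $k$ terms with its 2s at the positions in $Y$. We have $n/4\le m+1$ and $n/2\le2m+2$. So the nonempty sequences counted by $\Phi(n,\sigma)$ give distinct occurrence sets of size at least $\sigma$. □

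*Example 1.* For $m=1$, the spine is $v_0,v_1,v_2$, with teeth at $v_0$ and $v_2$. The closed trees with root label $a$ have the occurrence sets $\{v_0,v_1,v_2\}$, $\{v_0,v_2\}$, $\{v_0,v_1\}$, $\{v_0\}$ and $\{v_1\}$.

### 4.2 Trees with Three Edge Types

For the rest of Section 4, $\mathcal D$ is an arbitrary database with $n$ nodes.

The *type* of an edge is the pair (label of parent, label of child). A tree is *rich* if it has at least three edge types. A *path* is a tree in which every node has at most one child.

**Lemma 5.** *A tree that is not rich is a path, a three-node tree, or a comb.*

*Proof:* Suppose that some $a$-node has two children, labeled $b$ and $c$. Then $(a,b)$ and $(a,c)$ are the only edge types, so every internal node is an $a$-node. If $a\notin\{b,c\}$, then only the root is internal, and the tree has three nodes. Otherwise, it is a comb. □

Put $\eta=1/200$. We call $T$ *large* if $|Occ(T)|\ge\eta n$ and $|W(T)|\ge\eta n$. The next proof imitates the usual proof that $|X+Y|\ge|X|+|Y|-1$ for finite nonempty sets of integers.

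**Lemma 6.** *At most $n^5\,\Gamma(n+3-\eta^2n)$ frequent closed trees are both large and rich.*

*Proof:* Let $T$ be such a tree. Make the following choices.

- Let $x$ be an occurrence of $T$ of maximum depth. The *type* of a word $u\in W(x)$ is the type of the edge entering $x\cdot u$.
- Fix three edge types of $T$. For $i=1,2,3$, let $u_i$ be a shortest word of $W(T)$ of the $i$-th type.
- Let $z$ be a longest word of $W(T)$.

All four words lie in $W(x)$, so there are at most $n^5$ possible tuples $(x,u_1,u_2,u_3,z)$.

By (2), the set $W(T)$ has at most $n/|Occ(T)|\le1/\eta$ words of each length. Hence $|z|\ge\eta|W(T)|\ge\eta^2n$.

We define a container from the tuple alone.

- $A$ consists of the nodes $v$ that have the label of $x$, are no deeper than $x$, and satisfy $u_1,u_2,u_3,z\in W(v)$.
- $B'$ is obtained from $W(x)$ by deleting, for each $i$, the words that have the type of $u_i$ and are shorter than $u_i$.
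- $B$ is obtained from $B'$ by deleting the nonempty prefixes of $z$.

We have $Occ(T)\subseteq A$ and $W(T)\subseteq B'$. In particular, $|B|=|B'|-|z|$. Every $v\in A$ has all nonempty prefixes of $z$ in $W(v)$. Therefore $(A,B)$ captures $T$, with $U=W(T)\cap B$.

By (2), each set $A\cdot u_i$ has $|A|$ nodes. These three sets are disjoint, because their nodes are entered by edges of different types.

Next, suppose that $v\cdot u_i=x\cdot u$ with $v\in A$ and $u\in B'$. Then $u$ has the type of $u_i$, so $|u|\ge|u_i|$. Since $v$ is no deeper than $x$, comparing depths gives $|u|=|u_i|$. Then $v=x$ by (2). So $x\cdot B'$ meets each $A\cdot u_i$ in just one node, and
$$3|A|+|B'|-3\le n.$$

With $q=|A|$ and $k=\min\{|A|,|B|\}$, we obtain
$$2(q+k)\le3|A|+|B|\le n+3-\eta^2n.$$
By Lemma 2, the container captures at most $\beta(q,k)\le\Gamma(n+3-\eta^2n)$ frequent closed trees. □

### 4.3 Combs

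For combs there is no exponential saving, so we cannot afford a polynomial factor for the choice of container. We instead index the containers so that their bounds form a geometric series.

An *$a$-run* is a maximal downward path of $a$-nodes in $\mathcal D$. Every node has at most one $a$-child, so the $a$-runs partition the $a$-nodes.

**Lemma 7.** *For any labels $a\ne b$, at most $80\,\Gamma(n)$ frequent closed trees are $(a,b)$-combs.*

*Proof:* List the $a$-runs as $R_0,R_1,\dots$ in order of nonincreasing length. For an $a$-node $v$, let $\ell(v)$ be the number of nodes strictly below $v$ in its run.

Let $T$ be a frequent closed $(a,b)$-comb. Number its spine $0,\dots,r$, where $r\ge1$, and let $y$ be the position of its first tooth. Every occurrence $v$ has $\ell(v)\ge r$. Since $a^{r+1}\notin W(T)$, Lemma 1 gives an occurrence $x$ with $\ell(x)=r$. Let $R_p$ be the run of $x$, and put
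$$A=\{v \text{ an $a$-node} : \ell(v)\ge\ell(x),\ a^yb\in W(v)\},\qquad B=\{a^ib\in W(x): i>y\}.$$
Then $(A,B)$ captures $T$, with $U$ the words of the teeth after the first. Write $q=|A|$ and $k=|B|$.

The triple $(p,y,k)$ determines the container. Indeed, among the nodes of $R_p$ that have a $b$-child, $x\cdot a^y$ is the one with exactly $k$ others below it. This identifies $x$.

*Counting $a$-nodes.* Each of $R_0,\dots,R_p$ has at least $r+1$ nodes, and its last $r$ nodes lie outside $A$. Also $r\ge y+k$ and $r\ge1$. So the number of $a$-nodes is at least
$$q+(p+1)r\ge q+k+y+p.$$

*Counting $b$-nodes.* The parents of the nodes in $A\cdot a^yb$ have $\ell\ge r-y$. The parents of the nodes in $x\cdot B$ have $\ell<r-y$. Thus these two sets are disjoint, and there are at least $q+k$ $b$-nodes.

Adding the two counts gives
$$2(q+k)\le n-p-y. \tag{4}$$
By Lemma 2 and (4), the containers with given $p$ and $y$ together capture at most $\Gamma(n-p-y)$ frequent closed trees. By Lemma 3,
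$$\sum_{p,y\ge0}\Gamma(n-p-y)\le\frac{2\,\Gamma(n)}{(1-2^{-1/4})^2}\le80\,\Gamma(n).\qquad\square$$

### 4.4 The Maximum for Every Threshold

**Theorem 1.** *For all integers $1\le\sigma\le n$,*
$$F(n,\sigma)=\Theta\bigl(\Phi(n,\sigma)+n-\sigma+1\bigr),$$
*with absolute constants. The lower bound is attained by a single tree with at most two labels.*

*Proof:* The lower bound is Lemma 4. The claimed upper bound is increasing in $n$, so it suffices to treat databases with exactly $n$ nodes. There are at most $2^n$ occurrence sets, so we may also assume that $\eta^2n\ge3$.

*Case $\sigma\le n/3$.* All sequences with $\lfloor n/12\rfloor$ terms are counted by $\Phi(n,\sigma)$, so $\Phi(n,\sigma)\ge2^{\lfloor n/12\rfloor}$. By Lemma 5, every frequent closed tree belongs to one of four classes.

1. *Paths and three-node trees.* At most $n^2+n^3$ of these occur in $\mathcal D$.
2. *Trees that are not large.* Each is determined by fewer than $\eta n$ nodes, or by one node $x$ and fewer than $\eta n$ words of $W(x)$. By (1), there are at most $(n+1)2^{H(\eta)n}\le(n+1)2^{n/20}$ of them.
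3. *Large rich trees.* By Lemmas 3 and 6, their number is $O(n^5\,2^{-\eta^2n/4}\,\Gamma(n))$.
4. *Large combs.* A large $(a,b)$-comb forces $\mathcal D$ to have at least $\eta n$ edges of type $(a,b)$. So at most $200$ pairs $(a,b)$ arise, and Lemma 7 gives $O(\Gamma(n))$ trees.

By Lemma 3, each class has size $O(\Phi(n,\sigma))$.

*Case $\sigma>n/3$.* Each edge type of a frequent tree appears at least $\sigma$ times in $\mathcal D$. Hence the frequent trees together use at most two edge types. None of them is rich, and $O(1)$ of them have three nodes. By Lemma 7, there are $O(\Gamma(n))=O(\Phi(n,\sigma))$ frequent closed combs.

It remains to count frequent paths. Occurrences of distinct paths with $j$ nodes end at distinct nodes of $\mathcal D$, so at most two such paths are frequent. A deepest occurrence has at least $j-1$ proper descendants, and none of them is an occurrence. Hence $\sigma+j-1\le n$. There are therefore at most $2(n-\sigma+1)$ frequent paths. □

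The bound has four ranges. Let $\phi=(1+\sqrt5)/2$ and $\tau=(\sqrt5-1)/8\approx0.1545$.

**Corollary 2.** *Uniformly in $1\le\sigma\le n$,*
$$F(n,\sigma)=\begin{cases}
\Theta(2^{n/4}) & \text{if } \sigma\le n/8,\\
2^{(n/4)H(4\sigma/n)+O(\log n)} & \text{if } n/8\le\sigma\le\tau n,\\
\Theta(\phi^{\,n/2-\sigma}+n) & \text{if } \tau n\le\sigma\le n/2,\\
\Theta(n-\sigma+1) & \text{if } \sigma>n/2.
\end{cases}$$

*Proof:* We estimate $\Phi=\Phi(n,\sigma)$, and may assume that $n$ is large. Put $K=\lfloor n/4\rfloor$.

*First range.* Clearly $\Phi<2^{K+1}$. At least half of the sequences with $K$ terms have sum at most $3K/2\le n/2-\sigma$. So $\Phi\ge2^{K-1}$.

*Second range.* The sequences with $K$ terms and exactly $\sigma$ 1s show that $\Phi\ge\binom K\sigma$. This gives the lower bound by Stirling's formula.

For the upper bound, put $\theta=4\sigma/n$ and $\lambda=(1-\theta)/\theta$. Then $1/\phi\le\lambda\le1$, so $\lambda+\lambda^2\ge1$. Give a sequence of sum $s$ the weight $\lambda^{s+\sigma-n/2}$. Each sequence counted by $\Phi$ has weight at least one, so
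$$\Phi\le\lambda^{\sigma-n/2}\sum_{k=0}^K(\lambda+\lambda^2)^k\le(K+1)\bigl((1+\lambda)\lambda^{\theta-1}\bigr)^{n/4}=(K+1)2^{(n/4)H(\theta)}.$$

*Third range.* Put $M=\lfloor n/2\rfloor-\sigma$. The sequences of sum $s$ are counted by a Fibonacci number that is at most $\phi^s$. Hence $\Phi=O(\phi^M)$.

Conversely, draw $K$ independent terms, each equal to 1 with probability $\phi^{-1}$ and to 2 with probability $\phi^{-2}$. Each has mean $\mu=(5-\sqrt5)/2$. The condition $\sigma\ge\tau n$ gives $M\le\mu n/4\le\mu(K+1)$. By the central limit theorem, the total is at least $M$ with probability at least $1/3$.

In that event, some prefix has sum $M$ or $M-1$, and this prefix is counted by $\Phi$. A given sequence with such a sum appears as a prefix with probability at most $\phi^{1-M}$. Thus $\Phi\ge\phi^{M-1}/3$.

*Fourth range.* Here $\Phi=0$. □

### 4.5 The Structure of Extremal Databases

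Let $w$ be the maximum, over labels $a\ne b$ and $a$-runs $R$, of the number of nodes of $R$ that have a $b$-child. The *defect* of $\mathcal D$ is $\delta=n-2w$. For a maximizing run, it counts the nodes of the run without a $b$-child, together with the nodes outside the run and its $b$-children.

**Theorem 3.** *There is an absolute constant $\gamma>0$ such that a database with $n$ nodes and defect $\delta$ has*
$$O\bigl((\delta+1)^2\,2^{(n-\delta)/4}+2^{(1/4-\gamma)n}\bigr)$$
*closed trees. In particular, if it has at least $c\,2^{n/4}$ closed trees, where $c>0$, then $\delta$ is bounded in terms of $c$ alone.*

*Proof:* Take $\sigma=1$, so that $\Gamma(N)=O(2^{N/4})$. In the proof of Theorem 1, the first three classes have size $O(2^{(1/4-\gamma)n})$ with $\gamma=\eta^2/8$. For each of the at most $200$ remaining pairs $(a,b)$, we split the containers of Lemma 7 into two groups.

Suppose that $A$ meets a run other than $R_p$. Then the last $r$ nodes of both runs lie outside $A$, so there are at least $q+2r\ge q+2k$ $a$-nodes. Adding the $b$-nodes gives $2q+3k\le n$, and so $\min\{q,k\}\le n/5$. These containers capture at most $n^32^{n/5}$ closed trees in total.

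Otherwise $A\subseteq R_p$. Then all $q+k$ of the $b$-nodes counted in Lemma 7 have their parents in $R_p$. Hence $2(q+k)\le n-\delta$. Together with (4), this bounds the number of captured closed trees by
$$\sum_{p,y\ge0}\Gamma\bigl(n-\max\{\delta,p+y\}\bigr)=O\bigl((\delta+1)^2\,2^{(n-\delta)/4}\bigr).$$

The last assertion follows from the bound when $n$ is large in terms of $c$, and from $\delta\le n$ otherwise. □

## 5 Databases of Bounded Height

The extremal databases of Theorem 3 have height about $n/2$. In this section, we find the exponent for sublinear heights. For $h\ge2$, let
$$\kappa=\sqrt{\frac{\lfloor h^2/4\rfloor}{h-1}\,n},\qquad\text{so that}\qquad \frac{nh}4\le\kappa^2\le\frac{nh}2.$$

### 5.1 An Inequality for Level Sizes

We need a discrete inequality of Prékopa–Leindler type. We recall its statement from the olympiad literature and claim no novelty for it. A proof is included for completeness.

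**Lemma 8.** *Let $f_0,\dots,f_{s-1}$ and $g_0,\dots,g_{r-1}$ be nonnegative, and put $c_m=\max_{i+j=m}f_ig_j$. Then*
$$\sum_{m=0}^{s+r-2}c_m\ \ge\ \frac{s+r-1}{sr}\Bigl(\sum_if_i\Bigr)\Bigl(\sum_jg_j\Bigr).$$

*Proof:* Let $f^*$ and $g^*$ be the nonincreasing rearrangements, and define $c^*$ from them. Fix $t\ge0$, and suppose that $m$ is the largest index with $c^*_m>t$. Write $c_m^*=f_i^*g_j^*$ with $i+j=m$.

Let $X$ index the $i+1$ largest entries of $f$, and let $Y$ index the $j+1$ largest entries of $g$. Then $c$ exceeds $t$ on $X+Y$, which has at least $m+1$ elements. So $c$ exceeds $t$ at least as often as $c^*$ does. Integrating over $t$ gives $\sum c_m\ge\sum c_m^*$. We may therefore assume that $f$ and $g$ are nonincreasing.

Let $Z$ be uniform on $[0,1]$. Given $Z$, let $I$ and $J$ be independent binomial variables with $s-1$ and $r-1$ trials and success probability $Z$. Since
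$$\int_0^1\binom Ni z^i(1-z)^{N-i}\,dz=\frac1{N+1},$$
each of $I$, $J$ and $I+J$ is uniform on its range. Both $\mathbb E[f_I\mid Z]$ and $\mathbb E[g_J\mid Z]$ are nonincreasing in $Z$. Chebyshev's integral inequality now gives
$$\mathbb E[c_{I+J}]\ge\mathbb E[f_Ig_J]=\mathbb E\bigl[\mathbb E[f_I\mid Z]\;\mathbb E[g_J\mid Z]\bigr]\ge\mathbb E[f_I]\,\mathbb E[g_J].$$
This is the claim. □

### 5.2 Containers That Are Dense on Every Level

**Lemma 9.** *Let $\mathcal D$ have at most $n$ nodes and height at most $h$. Let $0<\varepsilon<1$ and $L=h+(h/\varepsilon)\ln(1+n/h)$. Then there is a family of at most $n\sum_{i\le L}\binom ni$ containers that captures all closed trees, and in which every container satisfies*
$$(1-\varepsilon)|A||B|\le\kappa^2.$$

*Proof:* Fix an order on the nodes. For a container $(A,B)$, let $A_i$ be the nodes of $A$ of depth $i$, and let $B_j$ be the words of $B$ of length $j$. Call $v\in A$ *bad* if $|B_j\cap W(v)|<(1-\varepsilon)|B_j|$ for some $j$.

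Given a closed tree $T$, choose $x\in Occ(T)$ and run the following procedure.

```
A := all nodes with the label of x;  B := W(x);  S := ∅.
While A contains a bad node:
    v := the first bad node of A.
    If v ∈ Occ(T) then  S := S ∪ {v};  B := B ∩ W(v).
    Else  A := A \ {v}.
```

Each step shrinks $A$ or $B$, so the procedure stops. It maintains $Occ(T)\subseteq A$ and $W(T)\subseteq B$. Hence the final container captures $T$, with $U=W(T)$.

*The number of containers.* A tested node lies in $Occ(T)$ exactly when it lies in the final set $S$. So $x$ and $S$ determine the whole run.

Let $m_j$ be the initial size of $B_j$. Each addition to $S$ multiplies the size of some nonempty $B_j$ by less than $1-\varepsilon$. For a given $j$, this happens at most $1+\varepsilon^{-1}\ln(1+m_j)$ times. There are at most $h$ lengths, and $\sum m_j\le n$. Concavity of the logarithm gives $|S|\le L$.

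*The size of a container.* Suppose that the final set $B$ is nonempty, as otherwise there is nothing to prove. Let $s$ be the maximum depth in $A$, and let $r$ be the maximum length in $B$. Let $n_m$ be the number of nodes of $\mathcal D$ of depth $m$. No node of $A$ is bad, so (2) gives
$$n_{i+j}\ge(1-\varepsilon)|A_i||B_j|\qquad(1\le i\le s,\ 1\le j\le r).$$
In particular $n_{s+r}>0$, so $s+r\le h$. By Lemma 8,
$$n\ge(1-\varepsilon)\,\frac{s+r-1}{sr}\,|A||B|.$$
The function $sr/(s+r-1)$ is nondecreasing in each of $s,r\ge1$. Under $s+r\le h$, it is therefore at most $\lfloor h^2/4\rfloor/(h-1)$. This proves the claim. □

### 5.3 A Matching Construction

The construction cuts the complement of an identity matrix into blocks. Each block is constant along its diagonals, so nested occurrences can store it with at most one leaf per diagonal.

**Lemma 10.** *Let $s=\lfloor h/2\rfloor$ and $r=\lceil h/2\rceil$. If positive integers $t$ and $d$ satisfy $ts\,(d+1)r\le\kappa^2$, then $F(n,\sigma,h)\ge\beta(ts,dr)$.*

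*Proof:* Take distinct labels $a,b_0,\dots,b_{d-1}$. For $0\le i<t$, form a path of $a$-nodes $v_{i,0},\dots,v_{i,h-2}$. For each $0\le c<d$, give $v_{i,p}$ a leaf labeled $b_c$ unless
$$is+p=cr+r-1.$$
The height is at most $h$. The number of nodes is at most $t(h-1)(d+1)\le\kappa^2(h-1)/(sr)=n$.

The path of $r$ $a$-nodes occurs exactly at the nodes $v_{i,j}$ with $0\le j<s$. Give such a node the number $is+j$. For $0\le y<r$, give the word $a^yb_c$ the number $cr+r-1-y$. These numberings are bijections onto $\{0,\dots,ts-1\}$ and $\{0,\dots,dr-1\}$.

By construction, $a^yb_c\notin W(v_{i,j})$ exactly when the two numbers agree. So, for any $U\subseteq\{0,\dots,\min\{ts,dr\}-1\}$, adding to the path the leaves numbered by $U$ removes exactly the occurrences numbered by $U$. The sets $U$ with $|U|\le ts-\sigma$ give $\beta(ts,dr)$ distinct occurrence sets of size at least $\sigma$. □

### 5.4 The Exponent for Sublinear Height

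For $\alpha\ge0$, define
$$\psi(\alpha)=\max_{\xi\ge1}\frac{H^*\bigl(\xi(\xi-\alpha)\bigr)}{\xi}.$$
The maximized expression is jointly continuous and at most $1/\xi$, so $\psi$ is continuous. It is positive, and $\psi(\alpha)=1$ exactly when $\alpha\le1/2$.

**Theorem 4.** *Let $n\to\infty$, let $2\le h=o(n)$, and let $\sigma\ge1$ satisfy $\sigma/\kappa\to\alpha<\infty$. Then, over an unrestricted alphabet,*
$$\log F(n,\sigma,h)=(\psi(\alpha)+o(1))\,\kappa.$$
*In particular, $F(n,1,h)=2^{(1+o(1))\kappa}$. If also $h\to\infty$, this is $2^{(1/2+o(1))\sqrt{nh}}$.*

*Proof:* Put $\rho=n/h$. Then $\rho\to\infty$ and $\kappa=\Theta(h\sqrt\rho)$, so $h=o(\kappa)$.

*Lower bound.* Let $\xi$ attain the maximum defining $\psi(\alpha)$. Then $\xi>\alpha$. Apply Lemma 10 with $t=\lfloor\xi\kappa/s\rfloor$ and $d=\lfloor\kappa/(\xi r)\rfloor-1$. We have $ts=(\xi+o(1))\kappa$ and $dr=(1/\xi+o(1))\kappa$. By (1),
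$$\log\beta(ts,dr)=(\psi(\alpha)+o(1))\kappa.$$

*Upper bound.* Apply Lemma 9 with $\varepsilon=\rho^{-1/4}$. Then $h\le L=O(h\rho^{1/4}\log\rho)=o(n)$. The logarithm of the number of containers is at most
$$\log n+L\log(en/L)=O\bigl(\log n+h\rho^{1/4}\log^2\rho\bigr)=o(\kappa).$$

Consider one container, and put $q=|A|$ and $k=\min\{|A|,|B|\}$. We may assume that $q\ge\sigma$ and $k\ge1$, since otherwise it captures at most one frequent closed tree.

Let $\kappa'=\kappa/\sqrt{1-\varepsilon}$ and $\xi=\max\{1,q/\kappa'\}$. From $k\le q$ and $qk\le\kappa'^2$, we get $q\le\xi\kappa'$ and $k\le\kappa'/\xi$.

On $[0,\infty)$, the function $H^*$ is concave and nondecreasing, with $H^*(0)=0$. Hence $kH^*(j/k)$ is nondecreasing in both $j\ge0$ and $k>0$. By (1),
$$\log\beta(q,k)\le kH^*\Bigl(\frac{q-\sigma}k\Bigr)\le\frac{\kappa'}{\xi}H^*\Bigl(\xi\Bigl(\xi-\frac{\sigma}{\kappa'}\Bigr)\Bigr)\le\kappa'\,\psi(\sigma/\kappa').$$
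The last expression does not depend on the container, and it equals $(\psi(\alpha)+o(1))\kappa$. Lemma 2 completes the proof. □

*Example 2.* For $h=2,3,4,5,6$, the ratio $\kappa^2/n$ is $1,\ 1,\ 4/3,\ 3/2,\ 9/5$. Height two is the case of transaction databases. A third level leaves the leading term of the exponent unchanged, and nesting first increases it at height four.

## 6 Conclusion

We determined the maximum number of frequent closed attribute trees within a constant factor, for every database size and every threshold. At threshold one, we showed that only near-complete combs come within a constant factor of the maximum. We also found how the exponent grows with the height, from $\sqrt n$ for flat data to $\frac12\sqrt{nh}$ for large sublinear heights.

Three questions remain open. The first is the exact value of $F(n,1)$, since we made no attempt to optimize the constants. The second is the exact exponent for height $h=cn$ with $0<c<1/2$, which lies between Theorems 1 and 4. The third is the analogue of Theorem 4 for a fixed alphabet, because Lemma 10 is applied with $\Theta(\sqrt{n/h})$ labels.
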